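\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\PS}{\mathcal P}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}

\title{An Exact Criterion for Hidden Convexity in Multiobjective Optimization on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex theory of multiobjective optimization on manifolds assumes one metric, or one retraction, that makes all objectives convex at once. This paper determines, up to slack variables, when such a geometry exists. Consider $m$ smooth objectives with compact sublevel sets on an $n$-dimensional manifold. We prove that adding squared slack variables and changing coordinates globally yields a Euclidean convex problem with positive definite Hessians if and only if a semidefinite second-order condition holds at the Pareto stationary points. The same condition characterizes the Riemannian version of this property. When the multiplier sets are simplices, it says only that all critical points of weighted sums are nondegenerate minimizers, and $n+2m+1$ slack variables suffice. Slack variables cannot be omitted: we construct three objectives on the plane that satisfy the condition but are not simultaneously convex for any Riemannian metric. For three objectives under a rank condition, we prove that increasing rescalings and a complete metric can replace the slack variables.
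\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Multiobjective optimization, Hidden convexity, Geodesic convexity, Retraction-convexity, Pareto stationarity

\smallskip
\noindent\textbf{MSC Classification:} 90C29, 90C26, 52A41, 53B21

\section{Introduction}

One attraction of Riemannian optimization is that a nonconvex function may become convex once the geometry is changed. For a single function, the question of when this happens goes back to Rapcs\'ak and Csendes~\cite{RC} and Udri\c{s}te~\cite{Udriste}. Wang and Ye~\cite{WY} gave criteria for affine connections. Boumal, Criscitiello and Rebjock~\cite{BCR} proved that smooth Polyak--\L ojasiewicz functions on complete contractible manifolds are geodesically convex for some complete metric, and quadratic in a global chart when the minimizer is unique.

Multiobjective methods need more, because the same geometry must serve every objective. The convex theory of Riemannian steepest descent uses a common metric~\cite{BFO,FLP}. Chen~\cite{Chen} carries the $\mathcal O(1/k)$ rate of~\cite{TFY} to a Riemannian multiobjective proximal gradient method, assuming that all objectives are retraction-convex, in the sense of Huang and Wei~\cite{HW}, for a common retraction. A common change of variables is assumed in~\cite{FHLW,SURF}, and constrained problems whose functions are convexified by different maps are NP-hard~\cite{FHLW}.

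It is therefore natural to ask which problems these hypotheses describe. For families of functions, the closest results we know concern invexity, a first-order consequence of hidden convexity: Craven~\cite{Craven} studied it locally, and Mart\'inez-Legaz~\cite{ML} characterized the families with a common kernel. A kernel, however, provides neither a chart nor a metric. The scalar constructions do not transfer either. The Pareto set is usually a continuum, it can be singular, and convexifying metrics cannot be patched along it by a partition of unity. We show that this difficulty is real, and that squared slack variables remove it completely.

The paper makes three contributions.
\begin{itemize}
\item \textbf{An exact criterion for any number of objectives:} After slack variables are added, convexity for some Riemannian metric and convexity in some global chart, both with positive definite Hessians, are equivalent to one pointwise condition (Theorem~\ref{thm:main}). No genericity is assumed.
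\item \textbf{Three objectives without slack variables:} Under a rank condition that is generic for $n\ge3$, three objectives can be rescaled to have positive definite Hessians for one complete metric exactly when every Pareto stationary point satisfies the strong second-order sufficient condition (Theorem~\ref{thm:three}).
\item \textbf{Obstructions:} Without slack variables and rescaling, the criterion does not imply the existence of any convexifying metric (Theorem~\ref{thm:tripod}). Two further examples separate metrics from retractions, and the criterion from the condition on weighted sums.
\end{itemize}
These are existence theorems for smooth objectives. They do not provide an efficient way to compute the geometry.

Section~\ref{sec:prelim} introduces the second-order conditions. Section~\ref{sec:main} proves the criterion, and Section~\ref{sec:three} treats three objectives. The obstructions appear in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists what remains open.

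\section{Preliminaries}\label{sec:prelim}

We study the problem
\[
\min\ F(x):=(f_1(x),\dots,f_m(x))^\top\qquad\text{s.t.}\quad x\in\M
\]
under the following standing assumption. Smooth means $C^\infty$.

\begin{assumption}\label{ass}
The manifold $\M$ is connected, without boundary, and of dimension $n\ge1$. Each $f_i$ is smooth and has compact sublevel sets.
\end{assumption}

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)^\top$, and $\succ0$ means positive definite. We write $\nabla^2$ for a coordinate Hessian and $\Hess$ for a Riemannian one. Let $\Delta_m$ be the unit simplex and $f_\lambda=\sum_i\lambda_if_i$. The multiplier set at $x$ and the Pareto stationary set are
\[
\Lambda(x)=\{\lambda\in\Delta_m:\D f_\lambda(x)=0\},\qquad \PS=\{x:\Lambda(x)\ne\emptyset\}.
\]
For $\kappa\in\R^m$, the theorem of the alternative gives
\begin{equation}\label{eq:alt}
\exists\,v:\ \D F(x)[v]<\kappa\quad\Longleftrightarrow\quad \lambda^\top\kappa>0\ \text{ for all }\lambda\in\Lambda(x).
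\end{equation}
We often use the compactness argument behind \emph{Finsler's lemma}: if $H$ and $Q\ge0$ are continuous on a compact set and $H>0$ wherever $Q=0$, then $H+KQ>0$ for all large $K$. It will be applied to quadratic forms on unit vectors.

We also use a standard fact about a compact connected regular sublevel set $V$ of a geodesically convex function. Short geodesics with endpoints in $V$ stay in $V$. Hence any two points of $V$ are joined by a shortest path in $V$, and this path is a geodesic.

\begin{definition}
The problem $F$ is \emph{geodesically convexifiable} if some Riemannian metric satisfies $\Hess f_i\succ0$ on $\M$ for all $i$. It is \emph{flatly convexifiable} if some diffeomorphism $\Phi$ from a convex open subset of $\R^n$ onto $\M$ satisfies $\nabla^2(f_i\circ\Phi)\succ0$ for all $i$.
\end{definition}

A \emph{retraction} is a smooth map $R\colon T\M\to\M$ with $R_x(0_x)=x$ and $\D R_x(0_x)=\mathrm{id}$. Retraction-convexity~\cite{HW} asks that the pullbacks $f_i\circ R_x$ be convex.

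\begin{definition}
A \emph{slack extension} of $F$ with $N$ variables is a problem
\[
\widehat f_i(x,w)=f_i(x)+q_i(w),\qquad (x,w)\in\M\times\R^N,
\]
where the $q_i$ are positive definite diagonal quadratic forms. A \emph{rescaling} of $F$ is a problem $(\alpha_i\circ f_i)_i$, where $\alpha_i\colon\R\to\R$ is smooth, $\alpha_i'>0$, and $\alpha_i(t)\to\infty$ as $t\to\infty$.
\end{definition}

A slack extension has the same Pareto front as $F$, and its stationary set is $\PS\times\{0\}$. A rescaling preserves $\PS$ and the dominance order on $\M$.

\begin{definition}\label{def:cond}
We consider three conditions, each imposed at every $x\in\PS$.
\begin{itemize}
\item[(S)] For every $\lambda\in\Lambda(x)$, the form $\nabla^2f_\lambda(x)$ is positive definite on $\bigcap_{\lambda_i>0}\ker\D f_i(x)$.
\item[(W)] For every $\lambda\in\Lambda(x)$, we have $\nabla^2f_\lambda(x)\succ0$.
\item[(M)] For all positive semidefinite $n\times n$ matrices $X_1,\dots,X_m$, not all zero,
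\[
\sum_i\partial_kf_i(x)X_i=0\quad(k=1,\dots,n)\qquad\Longrightarrow\qquad
\sum_i\operatorname{tr}\bigl(\nabla^2f_i(x)X_i\bigr)>0.
\]
\end{itemize}
\end{definition}

These conditions do not depend on the chart. Condition (S) is the strong second-order sufficient condition for local Pareto optimality. Condition (W) concerns weighted sums, and (M) allows matrix weights. Taking $X_i=\lambda_ivv^\top$ shows that (M) implies (W), which implies (S).

\begin{lemma}\label{lem:basic}
Under (W), each $f_\lambda$ with $\lambda\in\Delta_m$ has exactly one critical point $x(\lambda)$, and its sublevel sets are connected. The map $x(\cdot)$ is smooth and $\PS$ is compact. For every $x\in\M$ there is $p\in\PS$ with $F(p)\le F(x)$.
\end{lemma}
\begin{proof}
The function $f_\lambda$ has compact sublevel sets, and its critical points are nondegenerate minimizers. Their basins under a negative gradient flow are disjoint open sets covering $\M$, so there is only one. The flow also connects each sublevel set. The implicit function theorem gives smoothness, and hence compactness of $\PS=x(\Delta_m)$. Finally, a minimizer of $\sum_if_i$ over $\{F\le F(x)\}$ is Pareto optimal, so it lies in $\PS$ by~\eqref{eq:alt}.
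\end{proof}

The next lemma gives the primal form of (M). Inequalities of this type appear in Craven's work on local invexity~\cite{Craven}.

\begin{lemma}\label{lem:dual}
The implication in (M) holds at a point $x$ if and only if some symmetric bilinear map $\Gamma\colon\R^n\times\R^n\to\R^n$ satisfies
\begin{equation}\label{eq:Gamma}
\nabla^2f_i(x)-\D f_i(x)\circ\Gamma\succ0,\qquad i=1,\dots,m.
\end{equation}
Such a map always exists if $x\notin\PS$.
\end{lemma}
\begin{proof}
Pairing~\eqref{eq:Gamma} with $(X_i)$ proves sufficiency. If no $\Gamma$ exists, separate the affine space of left-hand sides from the open cone of positive definite tuples. This gives positive semidefinite $X_i$, not all zero, whose pairing with the affine space is nonpositive. Since the components of $\Gamma$ are arbitrary symmetric forms, $\sum_i\partial_kf_i(x)X_i=0$ for each $k$. Setting $\Gamma=0$ shows that the implication fails. The traces of the $X_i$ form a multiple of a multiplier, so $x\in\PS$.
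\end{proof}

\begin{lemma}\label{lem:rescale}
Condition (S) holds if and only if some rescaling satisfies (W). If, for some metric, each $\Hess f_i$ is everywhere positive definite on $\ker\D f_i$, then some rescaling has positive definite Hessians for that metric.
\end{lemma}
\begin{proof}
At a critical point $x$ of $\sum_i\mu_i\,\alpha_i\circ f_i$, the Hessian is a positive multiple of
\[
\nabla^2f_\lambda+\sum_i\lambda_i\frac{\alpha_i''(f_i)}{\alpha_i'(f_i)}(\D f_i)^2,
\]
where $\lambda\in\Lambda(x)$ is proportional to $(\mu_i\alpha_i'(f_i(x)))_i$. Thus (W) for a rescaling implies (S).

Conversely, under (S), Finsler's lemma gives a nondecreasing $K\ge0$ such that $\nabla^2f_\lambda+K(t)\sum_i\lambda_i(\D f_i)^2\succ0$ whenever $\min_if_i(x)\le t$ and $\lambda\in\Lambda(x)$. Choose $\alpha_i$ with $\alpha_i''/\alpha_i'\ge K$. The second assertion follows in the same way from $\Hess(\alpha\circ f)=\alpha'\Hess f+\alpha''(\D f)^2$.
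\end{proof}

\section{Convexification of multiobjective problems with slack variables}\label{sec:main}

The proof has two parts. We first show that it is enough to convexify the problem on a convex neighborhood of $\PS$. We then use slack variables to create such a neighborhood.

\subsection{Extension from a convex neighborhood}

The idea is to compress the rest of $\M$ into a thin collar along a common ascent direction.

\begin{proposition}\label{prop:ext}
Suppose (W) holds. Let $U\subseteq\M$ be a connected open set containing $\PS$, equipped with a metric for which $\Hess f_i\succ0$ for all $i$. Let $\rho\colon U\to\R$ be smooth, with compact sublevel sets and $\Hess\rho\succ0$. Then:
\begin{enumerate}
\item For some $b$, there is a diffeomorphism $\Phi\colon\{\rho<b\}\to\M$, equal to the identity near $\PS$, with $\Hess(f_i\circ\Phi)\succ0$ for all $i$.
\item Some rescaling of $F$ is geodesically convexifiable by a complete metric.
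\end{enumerate}
\end{proposition}
\begin{proof}
1. Subtract a constant so that $\rho<0$ on $\PS$. Put $V=\{\rho\le0\}$ and $\Sigma=\{\rho=0\}$. By Lemma~\ref{lem:basic} applied to $\rho$, the set $V$ is connected and $\D\rho\ne0$ where $\rho\ge0$.

For $x\in\Sigma$, take $p\in\PS$ with $F(p)\le F(x)$ and a geodesic in $V$ from $p$ to $x$. By strict convexity, $\rho$ and all $f_i$ have positive derivatives along its final velocity. At the other points outside $\PS$, a common ascent direction exists by~\eqref{eq:alt}. A partition of unity therefore gives a vector field $X$ on $\M\setminus\PS$ with $\D F[X]>0$ everywhere and $\D\rho[X]>0$ near $\Sigma$. After multiplying by a positive function, we may assume that $\D\rho[X]=1$ on a collar $\mathcal C=\{0\le\rho\le\varepsilon\}$ and that $X$ is bounded for some complete metric on $\M$.

Let $\varphi_s$ be the flow of $X$. Forward orbits from $\Sigma$ never return to $V$ and exist for all time. A backward orbit starting outside $V$ stays in a compact sublevel set of $f_1$, where $\D f_1[X]$ has a positive lower bound off $\operatorname{int}V$. Hence it reaches $\Sigma$. Consequently $(t,y)\mapsto\varphi_t(y)$ is a diffeomorphism from $[0,\infty)\times\Sigma$ onto $\M\setminus\operatorname{int}V$, and $t=\rho$ on $\mathcal C$.

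We will choose $b\in(0,\varepsilon)$ and a smooth nondecreasing function $\tau$ on $(-\infty,b)$ that vanishes on $(-\infty,0]$ and tends to infinity at $b$. Define $\Phi=\mathrm{id}$ on $V$ and $\Phi(x)=\varphi_{\tau(\rho(x))}(x)$ elsewhere. In flow coordinates $\Phi(t,y)=(t+\tau(t),y)$, so $\Phi$ is a diffeomorphism onto $\M$.

Fix $i$, and put $f^s=f_i\circ\varphi_s$ and $a^s=\partial_sf^s>0$ on $\mathcal C$. With $s=\tau(\rho(x))$ and $\nu=\D\rho[v]$, the chain rule gives
\[
\Hess(f_i\circ\Phi)[v,v]=\Hess f^s[v,v]+\tau'a^s\Hess\rho[v,v]+2\tau'\nu\,\D a^s[v]+(\tau''a^s+\tau'^2\partial_sa^s)\nu^2 .
\]
Take $c>0$ with $\Hess\rho[v,v]\ge2c\|v\|^2$ on $\mathcal C$. By Young's inequality and compactness, some smooth $k\colon[0,\infty)\to[1,\infty)$, independent of $i$ and $\tau$, satisfies
\begin{equation}\label{eq:collar}
\frac{\Hess(f_i\circ\Phi)[v,v]}{a^s}\ge\frac{\Hess f^s[v,v]}{a^s}+c\tau'\|v\|^2+\bigl(\tau''-k(s)(\tau'^2+\tau')\bigr)\nu^2 .
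\end{equation}
Enlarge $k$ so that, on $\mathcal C$,
\begin{equation}\label{eq:k}
\|\Hess f^s\|<c\,k(s)a^s,\qquad \|\grad f^s\|<k(s)a^s\|\grad\rho\|.
\end{equation}
There is $s_0>0$ such that $\Hess f^s\succ0$ on $\mathcal C$ for $0\le s\le s_0$. By~\eqref{eq:collar}, it suffices to arrange that
\begin{equation}\label{eq:tau}
\tau''\ge k(\tau)(\tau'^2+\tau'),\qquad\text{and}\qquad \tau'\ge k(\tau)\ \text{ whenever }\tau\ge s_0 .
\end{equation}

Choose a smooth $P>0$ on $(0,\infty)$ such that $P(s)=s\log^2s$ near $0$, $P'\ge k(P+1)$ everywhere, and $P\ge k$ for large $s$. This is possible because, for $P=Q\exp(\int_0^sk)$, the differential inequality follows from $Q'\ge k$, and $Q'\to\infty$ as $s\downarrow0$. Since $P'\ge P$, we have $\int_0^\infty ds/P<\infty$. Take $L\ge1$ so large that $LP\ge k$ on $[s_0,\infty)$ and
\[
b:=\int_0^\infty\frac{ds}{LP(s)}<\varepsilon .
\]
On $(0,b)$, let $\tau$ be the inverse of $s\mapsto\int_0^s(LP)^{-1}$. Then $\tau(t)=e^{-1/(Lt)}$ for small $t>0$, so $\tau$ extends smoothly by zero. The identities $\tau'=LP(\tau)$ and $\tau''=LP'(\tau)\tau'$ give~\eqref{eq:tau}.

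2. Write $h_i=f_i\circ\Phi$. Since $\grad h_i=\grad f^s+\tau'a^s\grad\rho$, \eqref{eq:k} and~\eqref{eq:tau} give $\langle\grad h_i,\grad\rho\rangle>0$ where $\tau\ge s_0$. Multiply the metric by $e^{2\omega(\rho)}$, where $\omega$ is smooth and nondecreasing, vanishes where $\tau\le s_0$, and satisfies $\int_0^be^\omega=\infty$. The new metric on $\{\rho<b\}$ is complete because $\|\grad\rho\|$ is bounded there. For $v\in\ker\D h_i$, the change adds $\omega'\langle\grad h_i,\grad\rho\rangle\|v\|^2\ge0$ to $\Hess h_i[v,v]$. Apply Lemma~\ref{lem:rescale} and transfer the metric by $\Phi$.
\end{proof}

\begin{remark}\label{rem:chart}
Under (W), apply Proposition~\ref{prop:ext} to the single function $\sum_if_i$, using a small coordinate ball centered at its minimizer and a radial $\rho$. We obtain a global chart on a ball in which the sum is convex. After a radial change of variables, we may thus assume that $\M=\R^n$ and that the nonempty sublevel sets of $\sum_if_i$ are star-shaped about $0$.
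\end{remark}

\subsection{A common kernel of finite rank}

For a smooth map $\psi$ on $\R^n$, write $r_\psi(y,x)=\psi(y)-\psi(x)-\D\psi(x)[y-x]$. The next lemma refines the pointwise construction of invexity kernels in~\cite{ML}. The kernel is now smooth, gives quadratic growth, and depends on $y$ linearly through finitely many functions.

\begin{lemma}\label{lem:kernel}
Let $\M=\R^n$ and let $V'$ be a closed ball. Suppose that either
\begin{enumerate}
\item[(a)] (M) holds, or
\item[(b)] (W) holds and $\Lambda(x)$ is a simplex for every $x\in\PS$.
\end{enumerate}
Then there are smooth maps $\psi\colon\R^n\to\R^l$ and $B\colon\R^n\to\R^{n\times l}$, and $c>0$, such that $\eta(y,x):=y-x+B(x)r_\psi(y,x)$ satisfies
\begin{equation}\label{eq:kernel}
f_i(y)-f_i(x)-\D f_i(x)[\eta(y,x)]\ge c\|y-x\|^2\qquad(x,y\in V',\ i=1,\dots,m).
\end{equation}
In case (b), one can take $\psi=(F,\|\cdot\|^2)$, so that $l=m+1$.
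\end{lemma}
\begin{proof}
Let $V''$ be a closed ball containing $V'$ in its interior. It suffices to find, for each fixed $x\in V'$, a map $\psi$ and a constant matrix $B$ satisfying~\eqref{eq:kernel} for $y\in V''$. Indeed, for any base point the left-hand side vanishes to second order on the diagonal. At $x$ it has a positive definite Hessian in $y$ and is positive elsewhere, so the inequality persists for nearby base points with a smaller $c$. Cover $V'$ by finitely many such neighborhoods, concatenate the distinct maps $\psi$, and combine the matrices by a partition of unity in $x$.

(a) For $y\ne x$ and $\lambda\in\Lambda(x)$, Lemma~\ref{lem:basic} gives $f_\lambda(y)>f_\lambda(x)$. By~\eqref{eq:alt}, some $v$ satisfies $\D F(x)[v]<F(y)-F(x)$. For $y\neq x$ near $x$, we can take
\[
v=y-x+\tfrac12\Gamma[y-x,y-x]
\]
with $\Gamma$ from Lemma~\ref{lem:dual}, and the gap is then at least a positive multiple of $\|y-x\|^2$. A partition of unity in $y$ gives a smooth choice $v=\psi(y)$ that agrees with this formula near $x$. With $B=I$ we have $\eta(y,x)=\psi(y)$, as required.

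(b) Let $J$ be the union of the supports of the elements of $\Lambda(x)$, possibly empty, and put
\[
\mathcal L=\Bigl\{\mu\in\R^J:\sum_{j\in J}\mu_j\D f_j(x)=0\Bigr\},\qquad \mathcal K=\mathcal L\cap\R_+^J .
\]
The cone $\mathcal K$ is simplicial and spans $\mathcal L$, and each of its facets is cut out by a coordinate. Hence there is $J_0\subseteq J$ such that $\mu\mapsto(\mu_i)_{i\in J_0}$ maps $\mathcal L$ isomorphically onto $\R^{J_0}$ and $\mathcal K$ onto $\R_+^{J_0}$. By injectivity, the differentials $\D f_j(x)$ with $j\in J\setminus J_0$ are linearly independent. We can therefore choose a matrix $B_0$ such that
\[
E(y):=r_F(y,x)-\D F(x)[B_0r_F(y,x)]
\]
has $E_j=0$ for $j\in J\setminus J_0$.

For $i\in J_0$, take $\mu\in\mathcal K$ whose $J_0$-coordinates form the $i$th unit vector. Then $E_i(y)=\mu^\top E(y)=f_\mu(y)-f_\mu(x)$. By (W) and Lemma~\ref{lem:basic}, it follows that $E(y)\ge\|y-x\|^2\kappa$ on $V''$ for a vector $\kappa$ that is positive on $J_0$, zero on $J\setminus J_0$, and of arbitrary sign off $J$. Since $\lambda^\top\kappa>0$ on $\Lambda(x)$, \eqref{eq:alt} gives $v$ with $\D F(x)[v]<\kappa$. The kernel
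\[
\eta=y-x+B_0r_F(y,x)+\|y-x\|^2v
\]
satisfies~\eqref{eq:kernel}. It has the stated form because $r_{\|\cdot\|^2}(y,x)=\|y-x\|^2$.
\end{proof}

We also need a known type of convex extension; see~\cite{Ghomi,Yan}. We include the short proof.

\begin{lemma}\label{lem:convext}
Let $h$ be smooth near a compact set $Z\subset\R^k$. Suppose that $\nabla^2h\succ0$ on $Z$ and that $h(b)>h(a)+\D h(a)[b-a]$ for distinct $a,b\in Z$. Then some smooth strongly convex function on $\R^k$ equals $h$ near $Z$.
\end{lemma}
\begin{proof}
Using the Hessian for nearby pairs and compactness for the others, we find a compact neighborhood $Z'$ of $Z$ and $c>0$ with
\[
h(b)\ge h(a)+\D h(a)[b-a]+c\|b-a\|^2\qquad(a,b\in Z').
\]
Let $H(b)$, $b\in\R^k$, be the maximum of the right-hand side over $a\in Z'$. Then $H=h$ on $Z'$, and $H-c\|\cdot\|^2$ is convex. Its mollifications $H_\varepsilon$ have Hessians at least $2cI$ and converge to $h$ in $C^2$ on compact subsets of $\operatorname{int}Z'$. Take $H_\varepsilon+\chi(h-H_\varepsilon)$ with $\varepsilon$ small, where the cutoff $\chi$ equals $1$ near $Z$ and is supported in $\operatorname{int}Z'$.
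\end{proof}

\subsection{The characterization}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item Condition (M) holds.
\item Some retraction $R$ satisfies $\nabla^2(f_i\circ R_x)(0_x)\succ0$ for all $x\in\M$ and all $i$.
\item Some slack extension of $F$ is geodesically convexifiable.
\item Some slack extension of $F$ is flatly convexifiable.
\end{enumerate}
If $\Lambda(x)$ is a simplex for every $x\in\PS$, these statements are also equivalent to (W), and $N=n+2m+1$ slack variables suffice.
\end{theorem}
\begin{proof}
Clearly 4 implies 3. Assume 3, and fix $x\in\M$. Restrict the Christoffel map at $(x,0)$ to $T_x\M$ and project its values onto $T_x\M$. Since $\D\widehat f_i(x,0)=(\D f_i(x),0)$, the result satisfies~\eqref{eq:Gamma}, which proves 1. Statement 2 gives~\eqref{eq:Gamma} with $\Gamma=-\D^2R_x(0_x)$. Conversely, under 1, Remark~\ref{rem:chart}, Lemma~\ref{lem:dual} and a partition of unity give a smooth family $\Gamma_x$ on $\R^n$ satisfying~\eqref{eq:Gamma}. Then $R_x(v)=x+v-\frac12\Gamma_x[v,v]$ proves 2.

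It remains to deduce 4 from either hypothesis of Lemma~\ref{lem:kernel}.

\smallskip\noindent
\textbf{Step 1: Linearizing the kernel.}
Use the chart of Remark~\ref{rem:chart}, and choose a sublevel set $V\supseteq\PS$ of $\sum_if_i$. Apply Lemma~\ref{lem:kernel} on a ball $V'$ containing $V$ in its interior. Put $d=n+l$ and
\[
\iota(x)=(x,\psi(x))\in\R^d,\qquad A(x)=\bigl[\,I-B(x)\D\psi(x)\quad B(x)\,\bigr],\qquad Y(z,x)=A(x)(z-\iota(x)).
\]
Then $A(x)\D\iota(x)=I$ and $\eta(y,x)=Y(\iota(y),x)$.

The left-hand sides of~\eqref{eq:kernel} are $O(\|y-x\|^2)$. For small $\delta>0$, the inequality therefore also holds, with a smaller $c$, for $\widetilde f_i=f_i-\delta\sum_jf_j$. The set $V$ is a sublevel set $\{\sum_i\widetilde f_i\le c_0\}$, and
\begin{equation}\label{eq:mix}
f_i=\widetilde f_i+\varepsilon\sum_j\widetilde f_j,\qquad\varepsilon=\frac{\delta}{1-m\delta}>0 .
\end{equation}
Let $Z=\iota(V)$, and let $\Omega$ be its convex hull.

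\smallskip\noindent
\textbf{Step 2: A convex model.}
At $z=\iota(x)$ we have $Y=0$ and $\partial_xY=-I$. The implicit function theorem gives a smooth map $\pi_0$ near $Z$ with
\[
Y(z,\pi_0(z))=0,\qquad \pi_0(\iota(x))=x,\qquad \D\pi_0(\iota(x))=A(x).
\]
For $(z,\xi)$ near $Z\times\{0\}$ in $\R^d\times\R^n$, define
\[
h_i(z,\xi)=\widetilde f_i(\pi_0(z)+\xi)+K\|z-\iota(\pi_0(z)+\xi)\|^2 .
\]
For $a=(\iota(x),0)$ and $b=(\iota(y),0)$, with $x,y$ near $V$, we obtain
\begin{equation}\label{eq:support}
h_i(b)-h_i(a)-\D h_i(a)[b-a]=\widetilde f_i(y)-\widetilde f_i(x)-\D\widetilde f_i(x)[\eta(y,x)]\ge c\|y-x\|^2 .
\end{equation}
At $a$, the Hessian of the penalty term is $2K\|\dot z-\D\iota(x)(A(x)\dot z+\dot\xi)\|^2$. Its kernel consists of the vectors $(\D\iota(x)v,0)$. Letting $y\to x$ in~\eqref{eq:support} shows that the Hessian of the first term is positive definite on this kernel. By Finsler's lemma, we can fix $K>0$ such that all $\nabla^2h_i\succ0$ on $Z\times\{0\}$.

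Lemma~\ref{lem:convext} now gives smooth strongly convex functions $G_i$ on $\R^{d+n}$ that equal $h_i$ near $Z\times\{0\}$. For some $c'>0$,
\begin{align}
G_i(z,0)&\ge\widetilde f_i(x)+\D\widetilde f_i(x)[Y(z,x)]+c'\|z-\iota(x)\|^2&&(z\in\R^d,\ x\in V),\label{eq:G}\\
\sum_iG_i(z,0)&\le c_0&&(z\in\Omega).\label{eq:Gsum}
\end{align}
The first inequality is strong convexity at $(\iota(x),0)$. The second holds on $Z$, and hence on its convex hull.

\smallskip\noindent
\textbf{Step 3: Dominating the model.}
We construct a smooth map $\pi$ near $\Omega$ such that
\begin{equation}\label{eq:pi}
\pi=\pi_0\text{ near }Z,\qquad\pi(\Omega)\subseteq V,\qquad \widetilde f_i(\pi(z))<G_i(z,0)\quad(z\in\Omega\setminus Z,\ \text{all }i).
\end{equation}
Let $\chi\colon\R^d\to[0,1]$ be a cutoff that equals $1$ near $Z$ and is supported where $G_i(\cdot,0)=h_i(\cdot,0)$ for all $i$. Solve
\[
\dot x=Y(z,x),\qquad x(0)=\chi(z)\pi_0(z).
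\]
Fix $z\in\Omega$. If $\chi(z)\ne0$, then $\sum_i\widetilde f_i(\pi_0(z))\le c_0$ by~\eqref{eq:Gsum}. Since $V$ is star-shaped, $x(0)\in V$ in all cases. At $x\in\partial V$, \eqref{eq:G} and~\eqref{eq:Gsum} show that $\sum_i\widetilde f_i$ has a negative derivative along $Y(z,x)$, unless $z=\iota(x)$, in which case $x$ is an equilibrium. Thus the solution remains in $V$ for all positive times.

By~\eqref{eq:G}, the gap $\gamma_i(t)=G_i(z,0)-\widetilde f_i(x(t))$ satisfies $\dot\gamma_i\ge-\gamma_i+c'\operatorname{dist}(z,Z)^2$. Therefore
\[
\gamma_i(T)\ge e^{-T}\gamma_i(0)+(1-e^{-T})\,c'\operatorname{dist}(z,Z)^2 .
\]
The initial gap is nonnegative near $Z$ and bounded on $\Omega$. Hence one large $T$ makes every gap positive on $\Omega\setminus Z$. Define $\pi(z)=x(T)$, which is smooth on a neighborhood of $\Omega$. Near $Z$ the initial point is the equilibrium $\pi_0(z)$, so~\eqref{eq:pi} holds.

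\smallskip\noindent
\textbf{Step 4: Filling the gaps with slack variables.}
Near $\Omega\times\{0\}$, consider the functions
\[
x=\pi(z)+\xi,\qquad u=z-\iota(x),\qquad s_i=G_i(z,\xi)-\widetilde f_i(x).
\]
The map $(z,\xi)\mapsto(x,u)$ is a diffeomorphism onto an open set, with inverse given by $z=\iota(x)+u$ and $\xi=x-\pi(z)$. On an open neighborhood $W_1$ of $Z\times\{0\}$, we have $s_i=K\|u\|^2$. On the compact set $(\Omega\times\{0\})\setminus W_1$, \eqref{eq:pi} gives $s_i>0$. For small $r>0$, the open set
\[
W=W_1\cup\{s_i>4Kr^2\text{ for all }i\}
\]
therefore contains $\Omega\times\{0\}$.

Choose a smooth $\sigma\colon[0,\infty)\to[0,2r)$ with $\sigma'>0$, $\sigma(t)=t$ for $t\le r$, and $\sigma(t)<t$ for $t>r$. We take $t-\sigma(t)=e^{-1/(t-r)}$ just to the right of $r$, so that $\sqrt{t^2-\sigma(t)^2}$ is smooth. Put
\[
v=\sqrt K\,\sigma(\|u\|)\frac{u}{\|u\|},\qquad a_i=\sqrt{s_i-\|v\|^2},
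\]
with $v=0$ at $u=0$. The map $u\mapsto v$ is a diffeomorphism onto a ball. Each $a_i$ is smooth on $W$: on $W_1$ by the choice of $\sigma$, and on the other set because the radicand is positive.

For $L>0$ and $t\in\R^m$ with $|t_i|<1/(2L)$, define
\[
\Theta(z,\xi,t)=(x,v,w)\in\R^n\times\R^d\times\R^m,\qquad w_i=a_i+t_i+Lt_i^2 .
\]
This is again a diffeomorphism onto an open set. In these coordinates,
\begin{equation}\label{eq:filled}
\widetilde f_i(x)+\|v\|^2+w_i^2=G_i+2a_it_i+(1+2La_i)t_i^2+O(t_i^3).
\end{equation}
Writing $p=(\dot z,\dot\xi)$, the Hessian of~\eqref{eq:filled} at $t=0$ is
\[
\nabla^2G_i[p,p]+4\,\D a_i[p]\,\dot t_i+2\dot t_i^{\,2}+4La_i\dot t_i^{\,2}.
\]
Since $a_i\ge0$, we have $\D a_i=0$ wherever $a_i=0$. By Finsler's lemma, for large $L$ this form is positive definite in $(p,\dot t_i)$ throughout $\Omega\times\{0\}$.

\smallskip\noindent
\textbf{Step 5: The global chart.}
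Consider the slack extension
\[
\widehat f_i(x,v,w)=f_i(x)+(1+m\varepsilon)\|v\|^2+w_i^2+\varepsilon\|w\|^2 .
\]
It satisfies Assumption~\ref{ass} and (W). By~\eqref{eq:mix}, each $\widehat f_i$ is a combination of all $m$ functions~\eqref{eq:filled} with strictly positive coefficients. Hence $\nabla^2(\widehat f_i\circ\Theta)\succ0$ on the compact convex set $\Omega\times\{0\}\times\{0\}$, and so on an open bounded convex polytope $U_0$ containing it.

The set $\Theta(U_0)$ contains the stationary set $\PS\times\{0\}$, because $\Theta(\iota(x),0,0)=(x,0,0)$ for $x\in V$. Apply Proposition~\ref{prop:ext} to $\widehat F$ on $\Theta(U_0)$, with the Euclidean metric and the logarithmic barrier $\rho$ of $U_0$. The sublevel sets of $\rho$ are convex, so $\Phi\circ\Theta$ proves 4.

The number of slack variables is $d+m=n+l+m$, which equals $n+2m+1$ in case (b).
\end{proof}

Rescaling changes the multiplier cones by positive diagonal maps, so it preserves the simplex hypothesis. Lemma~\ref{lem:rescale} therefore gives the following consequence.

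\begin{corollary}\label{cor}
Suppose that $\Lambda(x)$ is a simplex for every $x\in\PS$. Then (S) holds if and only if some rescaling of $F$ has a flatly convexifiable slack extension with $n+2m+1$ variables.
\end{corollary}

\begin{remark}
The simplex hypothesis always holds for $m\le3$. It also holds if $\operatorname{rank}\D F\ge m-2$ on $\PS$, since then $\dim\Lambda(x)\le1$. The $m\times n$ matrices of rank $m-3$ have codimension $3(n-m+3)$. By Thom's transversality theorem, the hypothesis is thus generic when $2n>3m-9$.
\end{remark}

\begin{remark}
A flat chart $\Phi$ induces a flat metric and the retraction $R_x(v)=\Phi(\Phi^{-1}(x)+\D\Phi^{-1}(x)[v])$, defined on a convex open subset of each tangent space. All pullbacks of the objectives are convex, and
\[
\|R_x^{-1}(z)-R_x^{-1}(y)\|_x=\|R_y^{-1}(z)\|_y .
\]
These are the two geometric properties behind the rate analysis in~\cite{Chen,HW}, with distortion constant zero. Thus slack variables upgrade the infinitesimal statement 2 to both global properties.
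\end{remark}

\section{Riemannian version without slack variables}\label{sec:three}

For three objectives, a curved metric can replace the slack variables in Corollary~\ref{cor}. The first step of the proof uses the parametrization of the Pareto set by weights, as Hamada et al.~\cite{Hamada} do for strongly convex problems. The resulting planar region is usually not convex. The main step bends its boundary without destroying the convexity of the level curves.

\begin{theorem}\label{thm:three}
Let $m=3$, and suppose that Assumption~\ref{ass} holds and $\operatorname{rank}\D F=2$ on $\PS$. Then (S) holds if and only if some rescaling of $F$ is geodesically convexifiable by a complete metric on $\M$.
\end{theorem}
\begin{proof}
A geodesically convexifiable problem satisfies (W), so Lemma~\ref{lem:rescale} gives one direction. For the other, the same lemma allows us to assume (W).

\smallskip\noindent
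\textbf{Step 1: A chart near the Pareto set.}
Put $u=(f_1-f_3,f_2-f_3)$, and write the weighted sums as $f_\mu=f_3+\mu^\top u$ with $\mu\in\R^2$. The objectives correspond to the vertices $\mu^1=(1,0)$, $\mu^2=(0,1)$ and $\mu^3=0$ of a triangle $T$. The minimizer $x(\mu)$ extends smoothly to a convex open set $O\supset T$, as a critical point of $f_\mu$ with Hessian $H\succ0$. At $x(\mu)$,
\begin{equation}\label{eq:dfi}
\D f_i=(\mu^i-\mu)^\top\D u .
\end{equation}
Hence $\D u$ has rank two there, after shrinking $O$. Differentiating $\D f_\mu(x(\mu))=0$ shows that $\mu\mapsto u(x(\mu))$ has the negative definite Jacobian $J=-\D u\,H^{-1}\D u^\top$. It is therefore a diffeomorphism from $O$ onto an open set.

The surface $\mathcal S=x(O)$ is embedded, and $\ker\D u$ is a normal bundle for it, trivial because $O$ is convex. Shrinking $O$ again, we complete $u$ to a chart $(u,w)$ near $\mathcal S$, with $w\in\R^{n-2}$ vanishing on $\mathcal S$. In this chart $f_i-f_\mu$ is linear in $u$. Thus
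\begin{equation}\label{eq:alongS}
\nabla^2f_i\succ0\quad\text{and}\quad\partial_wf_i=0\qquad\text{along }\mathcal S .
\end{equation}

Choose a compact convex $E\subset O$ with smooth boundary and $T\subset\operatorname{int}E$, and let $\mathcal D=u(x(E))$. At the point of $\partial\mathcal D$ corresponding to $\mu\in\partial E$, let $X=-\nu$, where $\nu$ is the outer unit normal of $E$ at $\mu$. This vector points out of $\mathcal D$, because $\nu^\top J^{-1}X>0$. By~\eqref{eq:dfi},
\[
\D f_i[X]=(\mu-\mu^i)^\top\nu>0,\qquad i=1,2,3 .
\]

\smallskip\noindent
\textbf{Step 2: Bending the boundary.}
In this step we regard $f_i$ as a function on $\mathcal D$. Let $r$ be the signed Euclidean distance to $\partial\mathcal D$, negative inside. Extend $X$ smoothly near $\partial\mathcal D$ and put
\[
h[v,v]=2\|v\|^2-2K\,\D r[v]\,\langle X,v\rangle .
\]
Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,-1]$, with $\chi'(0)>\max_{\partial\mathcal D}\|\nabla^2r\|$. Equip $\mathcal D$ with the metric $\|v\|^2+\varepsilon\chi(r/\varepsilon)h[v,v]$. Viewing $h$ as a matrix, its Christoffel map is
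\[
\Gamma[v,v]=\chi'(r/\varepsilon)\bigl(\D r[v]\,hv-\tfrac12h[v,v]\nabla r\bigr)+O(\varepsilon)\|v\|^2 .
\]
For a fixed smooth $f$ and a Euclidean unit vector $v\in\ker\D f$, this gives
\begin{equation}\label{eq:bend}
\Hess f[v,v]=\nabla^2f[v,v]+\chi'(r/\varepsilon)\Bigl(\langle\nabla f,\nabla r\rangle+K\,\D r[v]^2\,\D f[X]\Bigr)+O(\varepsilon).
\end{equation}

Take $f=f_i$ and a point of $\partial\mathcal D$. If $\D r[v]=0$, then $\nabla f_i$ is parallel to $\nabla r$, because $\mathcal D$ is two-dimensional. It is a positive multiple of $\nabla r$, since both functions increase along $X$. By Finsler's lemma, we can fix $K$ so that the large parenthesis in~\eqref{eq:bend} is positive near $\partial\mathcal D$ for all three objectives. For small $\varepsilon$, \eqref{eq:alongS} then shows that $\Hess f_i$ is positive definite on $\ker\D f_i$ throughout $\mathcal D$. Taking $f=r$ in~\eqref{eq:bend} shows that $\Hess r$ is positive on the tangent lines of $\partial\mathcal D$.

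\smallskip\noindent
\textbf{Step 3: Extension to $\M$.}
Take the product of this metric with the Euclidean metric in $w$. By~\eqref{eq:alongS}, along $\mathcal D\times\{0\}$ each $\Hess f_i$ is block diagonal, with a positive definite $w$-block. It is therefore positive definite on $\ker\D f_i$.

Choose $L$ large and then $\delta>0$ small. By Finsler's lemma, all $e^{Lf_i}$ have positive definite Hessians on
\[
U=\operatorname{int}\mathcal D\times\{\|w\|^2<\delta\},
\]
and $\beta=e^{Lr}-1$ has a positive definite Hessian on the collar $\{\beta\ge-\delta\}$ of $\mathcal D$. Let $\zeta$ be smooth, convex and nondecreasing on $(-\infty,0)$, zero on $(-\infty,-\delta]$, and unbounded near $0$. Then
\[
\rho=e^{Lf_1}+\zeta(\beta)+\zeta(\|w\|^2-\delta)
\]
has compact sublevel sets in $U$ and $\Hess\rho\succ0$. The problem $(e^{Lf_i})_i$ satisfies (W), because $\PS\subset U$. Part 2 of Proposition~\ref{prop:ext} completes the proof.
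\end{proof}

\begin{remark}
The rank hypothesis is generic for $n\ge3$, since $3\times n$ matrices of rank one have codimension $2(n-1)>n$. For two objectives satisfying (W), either $\PS$ is a single point or Step 1 applies with $\mathcal D$ an interval. Proposition~\ref{prop:ext} then gives a flat chart directly. The need for slack variables thus begins with three objectives.
\end{remark}

\section{Obstructions to convexification}\label{sec:examples}

\subsection{Three objectives that no metric convexifies}

Our first example shows that Theorem~\ref{thm:main} fails without slack variables and that Theorem~\ref{thm:three} fails without rescaling. We use the van Kampen--Flores theorem in the following form~\cite[Chapter~5]{Matousek}: for every continuous map of the graph $K_{3,3}$ into the plane, some two edges without a common vertex have intersecting images.

\begin{theorem}\label{thm:tripod}
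There are three smooth functions on $\R^2$ that satisfy Assumption~\ref{ass}, condition (M), and $\operatorname{rank}\D F=2$ on $\PS$, but are not all geodesically convex for any one Riemannian metric, complete or not.
\end{theorem}
\begin{proof}
Let $\delta>0$ be small. All constants in $O(\delta)$ below are absolute. Put
\[
p_0=-\delta\mathbf 1,\qquad p_1=(-2,4,1),\qquad p_2=(1,-2,4),\qquad p_3=(4,1,-2).
\]
With the indices $1,2,3$ read cyclically, $p_j+2p_{j+1}=9e_{j+2}$, where $e_j$ are the unit vectors. Let $\M$ be the open triangle $\{\mu\in\R^3:\sum_i\mu_i=1,\ \mu_i>-\delta^2\}$, which is diffeomorphic to $\R^2$. Choose a smooth convex $\zeta\ge0$ on $\M$ that vanishes near $\Delta_3$ and tends to infinity at the boundary. Define
\[
\theta(\mu)=-\delta^2\log\sum_{j=0}^3e^{-\mu^\top p_j/\delta^2},\qquad
f_i(\mu)=\theta(\mu)+\D\theta(\mu)[e_i-\mu]+\zeta(\mu).
\]
Assumption~\ref{ass} holds. The form $\nabla^2\theta$ is negative definite on $\mathbf 1^\perp$, because $p_1-p_2$ and $p_2-p_3$ span that plane. For $\lambda\in\Delta_3$,
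\[
\D f_\lambda(\mu)[v]=-\nabla^2\theta(\mu)[\mu-\lambda,v]+\D\zeta(\mu)[v].
\]
Taking $v=\mu-\lambda$ shows that the only critical point is $\mu=\lambda$, where the Hessian is $-\nabla^2\theta\succ0$. The same formula gives rank two on $\PS=\Delta_3$. Thus (W) holds, and so does (M) by Theorem~\ref{thm:main}.

We next locate the image of $F$. Let $\omega_0,\dots,\omega_3$ be the probability weights proportional to $e^{-\mu^\top p_j/\delta^2}$. Then
\[
F(\mu)=\sum_{j=0}^3\omega_jp_j+\Bigl(\zeta(\mu)+\delta^2\sum_{j=0}^3\omega_j\log\omega_j\Bigr)\mathbf 1 .
\]
Since $\mu^\top(p_j+2p_{j+1})>-9\delta^2$, at least two indices $j\in\{1,2,3\}$ satisfy $\mu^\top p_j>-3\delta^2$. For these indices, $\omega_j\le e^{3-1/\delta}$. Hence every value of $F$ has the form $tp_k+h\mathbf 1+O(\delta)$ with $k\in\{1,2,3\}$ and $t,h\ge0$. Moreover, $F(e_j)=p_j+O(\delta)$. Two entries of each such $p_k$ are at least $1$, so
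\begin{equation}\label{eq:two}
\text{if two components of }F(x)\text{ are at most }O(\delta),\text{ then }F(x)=O(\delta).
\end{equation}

Suppose that some metric makes all $f_i$ geodesically convex. Take a regular sublevel set $V$ of $f_1$ containing $e_1,e_2,e_3$, with intrinsic distance $d$. Shortest paths in $V$ are geodesics. Put $\ell=\sum_jd(e_j,e_{j+1})$, and let $z_j$ lie two thirds of the way along a shortest path from $e_j$ to $e_{j+1}$. By convexity,
\[
F(z_j)\le\tfrac13(p_j+2p_{j+1})+O(\delta)=3e_{j+2}+O(\delta),
\]
so $F(z_j)=O(\delta)$ by~\eqref{eq:two}.

We claim that $d(z_j,z_k)=O(\delta)\ell$ for $j\ne k$. Let $y_1=z_j$ and $y_3=z_k$, and let $y_2$ be the midpoint of a shortest path between them. Then $F(y_a)\le O(\delta)$ and $d(y_a,e_i)\le\ell$ for all $a,i$. Join each $y_a$ to each $e_i$ by a shortest path. By the van Kampen--Flores theorem, a path from $y_a$ to $e_i$ meets a path from $y_b$ to $e_{i'}$, with $a\ne b$ and $i\ne i'$. Let the meeting point $x$ occur at the fractions $s$ and $s'$ of these paths. Convexity gives
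\[
f_i(x)\le-2s+O(\delta),\qquad f_{i'}(x)\le-2s'+O(\delta).
\]
By~\eqref{eq:two}, $F(x)=O(\delta)$, and therefore $s,s'=O(\delta)$. The claim follows from
\[
\tfrac12d(z_j,z_k)\le d(y_a,y_b)\le(s+s')\ell .
\]
Finally, the triangle inequality yields
\[
\tfrac23\ell=\sum_jd(e_j,z_j)\le\sum_j\bigl(d(e_j,z_{j-1})+d(z_{j-1},z_j)\bigr)=\tfrac13\ell+O(\delta)\ell .
\]
This is impossible for small $\delta$, with a threshold that does not depend on the metric.
\end{proof}

\subsection{Geodesic convexity without retraction-convexity}

Statements 3 and 4 of Theorem~\ref{thm:main} also differ when no slack variables are allowed. This already happens for a location problem.

\begin{proposition}
In hyperbolic space of curvature $-1$ and dimension $n\ge2$, let $v_1,v_2,v_3$ be unit vectors at a point $o$ with pairwise angles $2\pi/3$. Put $c_j=\operatorname{Exp}_o(256v_j)$ and $f_j=d(\cdot,c_j)^2$, so that $\Hess f_j\succ0$. No surjective map $\Phi$ from a convex set makes all $f_j\circ\Phi$ convex. In particular, $F$ is not retraction-convex for any retraction with a surjective $R_x$.
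\end{proposition}
\begin{proof}
For $i\ne j$, every direction at $o$ makes an angle of at least $\pi/3$ with $v_i$ or $v_j$. For the corresponding center $c$, the law of cosines gives $\cosh d(x,c)\ge\frac12\cosh(256)\cosh d(x,o)$. Since $\log8<2.5$,
\begin{equation}\label{eq:hyp}
\max\{d(x,c_i),d(x,c_j)\}\ge253.5+d(x,o).
\end{equation}
Suppose that $\Phi$ exists, and choose $a_j$ with $\Phi(a_j)=\operatorname{Exp}_o(16v_j)$. At $a_j$, the pullback of $f_j$ equals $240^2$ and the other two are at most $272^2$. At $a_{ij}=(a_i+a_j)/2$, the pullbacks of $f_i$ and $f_j$ are thus at most $256.5^2$. By~\eqref{eq:hyp}, $d(\Phi(a_{ij}),o)\le3$, so all three are at most $259^2$.

The last bound also holds at $a=(a_{12}+a_{13})/2$. Now~\eqref{eq:hyp} gives $d(\Phi(a),o)\le5.5$, so $f_1(\Phi(a))\ge250.5^2$. But $a=(a_1+a_{23})/2$, and convexity gives $f_1(\Phi(a))\le(240^2+259^2)/2<250^2$.
\end{proof}

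By Theorem~\ref{thm:main}, adding $n+7$ slack variables makes this problem flatly convexifiable.

\subsection{Four objectives for which weighted sums do not suffice}

The last example rests on the failure of interpolation in the order of symmetric matrices, a phenomenon related to Kadison's antilattice theorem~\cite{Kadison}.

\begin{proposition}
There are four polynomials on $\R^3$ satisfying Assumption~\ref{ass} and (W) for which no rescaling satisfies (M).
\end{proposition}
\begin{proof}
For $(s,w)\in\R\times\R^2$, put
\[
f_i(s,w)=(s+\sigma_i)^2+\bigl(\tfrac34+s^2\bigr)\|w\|^2+b_i(w)+\|w\|^4,
\]
where $\sigma=(1,1,-1,-1)$, $b_1=-b_2=w_1^2-w_2^2$, and $b_3=-b_4=2w_1w_2$. The sublevel sets are compact. For $\lambda\in\Delta_4$ and $\bar\sigma=\lambda^\top\sigma$, we have $|\sum_i\lambda_ib_i(w)|\le\sqrt{(1+\bar\sigma^2)/2}\,\|w\|^2$. At a critical point of $f_\lambda$, we have $s=-\bar\sigma/(1+\|w\|^2)$, so $s^2+2\|w\|^2\ge\bar\sigma^2$. Hence
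\[
0=\tfrac12w^\top\nabla_wf_\lambda\ge\Bigl(\tfrac34+\bar\sigma^2-\sqrt{(1+\bar\sigma^2)/2}\Bigr)\|w\|^2 .
\]
The coefficient is positive, so $w=0$. There the Hessian is block diagonal, and the same estimate shows that it is positive definite. This proves (W).

At the origin, $\D f_i=2\sigma_i\,ds$. Let $X_i=v_iv_i^\top$, where $v_i$ is a unit vector in the $w$-plane with $b_i(v_i)=-1$. Then $X_1+X_2=X_3+X_4$, while $\sum_i\operatorname{tr}(\nabla^2f_i(0)X_i)=-2$. Thus (M) fails. Since $\D f_i(0)[v_i]=0$, the matrices $X_i/\alpha_i'(f_i(0))$ give the same violation for any rescaling.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Up to squared slack variables, a smooth multiobjective problem with compact sublevel sets has a common chart or metric with positive definite Hessians exactly when it satisfies the pointwise condition (M). Without slack variables there are global obstructions, even for three objectives on the plane. Under a rank condition, increasing rescalings remove the obstructions to a metric for three objectives.

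Several questions remain open. Our proof does not bound the number of slack variables in terms of $m$ and $n$ when some multiplier set is not a simplex. We do not know whether the rank hypothesis of Theorem~\ref{thm:three} can be dropped, or whether Theorem~\ref{thm:tripod} has an analogue in each dimension $n\ge3$. Composite objectives with nonsmooth terms are not covered by the present analysis.

\begin{thebibliography}{99}

\bibitem{RC} Rapcs\'ak, T., Csendes, T.: Nonlinear coordinate transformations for unconstrained optimization II. Theoretical background. J. Global Optim. \textbf{3}, 359--375 (1993)

\bibitem{Udriste} Udri\c{s}te, C.: Convex Functions and Optimization Methods on Riemannian Manifolds. Kluwer, Dordrecht (1994)

\bibitem{WY} Wang, Y., Ye, K.: The sparseness of g-convex functions. arXiv:2409.14434 (2024)

\bibitem{BCR} Boumal, N., Criscitiello, C., Rebjock, Q.: Smooth, globally Polyak--\L ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972 (2026)

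\bibitem{BFO} Bento, G.C., Ferreira, O.P., Oliveira, P.R.: Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds. J. Optim. Theory Appl. \textbf{154}, 88--107 (2012)

\bibitem{FLP} Ferreira, O.P., Louzeiro, M.S., Prudente, L.F.: Iteration-complexity and asymptotic analysis of steepest descent method for multiobjective optimization on Riemannian manifolds. J. Optim. Theory Appl. \textbf{184}, 507--533 (2020)

\bibitem{Chen} Chen, K.: A proximal gradient framework for composite multiobjective optimization on Riemannian manifolds. arXiv:2605.16731 (2026)

\bibitem{TFY} Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. \textbf{17}, 333--350 (2023)

\bibitem{HW} Huang, W., Wei, K.: Riemannian proximal gradient methods. Math. Program. \textbf{194}, 371--413 (2022)

\bibitem{FHLW} Fatkhullin, I., He, N., Lan, G., Wolf, F.: Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626 (2025)

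\bibitem{SURF} Jiang, L., Huang, C., Chen, L.: SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619 (2026)

\bibitem{Craven} Craven, B.D.: Invex functions and constrained local minima. Bull. Austral. Math. Soc. \textbf{24}, 357--366 (1981)

\bibitem{ML} Mart\'inez-Legaz, J.E.: What is invexity with respect to the same $\eta$? Taiwanese J. Math. \textbf{13}, 753--755 (2009)

\bibitem{Ghomi} Ghomi, M.: The problem of optimal smoothing for convex functions. Proc. Amer. Math. Soc. \textbf{130}, 2255--2259 (2002)

\bibitem{Yan} Yan, M.: Extension of convex function. J. Convex Anal. \textbf{21}, 965--987 (2014)

\bibitem{Hamada} Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. SIAM J. Optim. \textbf{30}, 2659--2686 (2020)

\bibitem{Matousek} Matou\v{s}ek, J.: Using the Borsuk--Ulam Theorem. Springer, Berlin (2003)

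\bibitem{Kadison} Kadison, R.V.: Order properties of bounded self-adjoint operators. Proc. Amer. Math. Soc. \textbf{2}, 505--510 (1951)

\end{thebibliography}

\end{document}
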